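# The Optimal Approximation Factor for Best Proximity Problems of Non-self Contractions in Superreflexive Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $\|x-Sx\|$ over a closed convex set $C$, where $S:C\to X$ is a $k$-contraction known only through its values and no invariance condition is assumed. For every superreflexive space $X$ we determine the least factor within which the infimum can be approximated, up to an arbitrarily small fraction of the initial displacement, by a number of evaluations independent of $C$ and $S$. In infinite-dimensional Hilbert space the factor is $(1-k^2)^{-1/2}$. In infinite-dimensional $L^p$, $1<p<\infty$, it is finite exactly when $k<1/\kappa_p$, where $\kappa_p$ is Franchetti's constant. It is then attained by a shrinking projection method, which also meets a split equilibrium constraint to a prescribed tolerance. Any smaller factor requires exponentially many evaluations in $\ell_p^d$, even for randomized methods. When a best proximity point exists, the optimal worst-case relative error of deterministic methods in $L^p[0,1]$ after $n$ evaluations is exactly $\min\{1,k\kappa_p\}^n$.

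*2020 Mathematics Subject Classification.* 47J25; 47H09; 41A65; 65Y20.

*Keywords.* Best proximity point; non-self contraction; shrinking projection method; equilibrium problem; oracle complexity.

## 1. Introduction

Let $X$ be a real Banach space, let $C,D\subset X$ be nonempty closed convex sets, and let $S:C\to D$. Write $r(x)=\|x-Sx\|$. The problem from which best proximity theory starts is

$$\text{to find } x\in C \text{ with } r(x) \text{ as close as possible to } \delta(S):=\inf_{y\in C}r(y). \tag{1}$$

Given a bounded linear operator $A$ from $X$ into a Hilbert space and a bifunction $f$ with equilibrium set $EP(f)$, the split form of (1) is

$$\text{to minimize } r \text{ over } \Gamma=\{y\in C: Ay\in EP(f)\}. \tag{2}$$

A *best proximity point* is a point $y\in C$ with $r(y)=d(C,D)$. Such a point solves (1) globally, which is the usual reason for studying it (see [14]). Existence theorems typically assume

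$$S(C_0)\subset D_0, \tag{3}$$

where $C_0\subset C$ and $D_0\subset D$ consist of the points at which $d(C,D)$ is realized. In a uniformly convex space, (3) makes a translate of $S$ a self-mapping of $C_0$, so that (1) becomes a fixed point problem (compare [1]). Without (3), problem (1) is a nonconvex minimization problem, even for a contraction.

In 1969, Fan obtained a substitute for a minimizer that needs no invariance.

**Theorem 1.1 ([5]).** *If $C$ is a nonempty compact convex subset of a normed space $X$ and $S:C\to X$ is continuous, then $\|x-Sx\|=\operatorname{dist}(Sx,C)$ for some $x\in C$.*

Such a point need not solve (1). In 2008, Takahashi, Takeuchi and Kubota [18] introduced the shrinking projection method, which projects a fixed anchor onto a decreasing sequence of convex sets. In 2021, Suantai and Tiammee [17] combined it with the step

$$u_n=(1-\alpha_n)x_n+\alpha_nP_CSx_n \tag{4}$$

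to approximate a best proximity point in $\Gamma$. They pose the problem in Banach spaces and treat it in Hilbert spaces, assuming (3) and the existence of a solution.

Much is known about the number of evaluations needed for *self*-contractions (see [3, 12, 16]). For example, Haslebacher, Lill, Schnider and Weber [7] find an $\varepsilon$-fixed point of an $\ell_p$-contraction of $[0,1]^d$ with $O(d^2(\log\frac1\varepsilon+\log\frac1{1-k}))$ evaluations. We know of no earlier determination of how well (1) itself can be solved.

In this paper, we settle that question for $k$-contractions, $0<k<1$, and for methods that access $S$ through its values on $C$.

- Theorem 3.1 gives the optimal approximation factor in every superreflexive space.
- Theorem 3.3 and Corollary 3.6 show that in infinite-dimensional $L^p$, $1<p<\infty$, a shrinking projection method attains this factor whenever it is finite. This happens exactly for $k<1/\kappa_p$, with $\kappa_p$ as in Lemma 2.2.
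- Theorem 3.5 shows that a smaller factor costs exponentially many evaluations in $\ell_p^d$. For $k>1/\kappa_p$, so does approximating a fixed point that is known to exist. In $\ell_4^d$ this already happens for $k=0.83$, with $C$ a hyperplane.
- Theorem 3.7 treats deterministic methods in $L^p[0,1]$ when a best proximity point exists. Without (3), Banach's rate $k^n$ must be replaced by exactly $\min\{1,k\kappa_p\}^n$.

Hiding a perturbation from a method, and revealing one coordinate per evaluation, are techniques that go back to Nemirovski and Yudin [11]. Switching between constraint steps and objective steps is due to Polyak [13].

## 2. Preliminaries

We write $t_+=\max\{t,0\}$. A mapping $S:C\to X$ is a *$k$-contraction* if $\|Sx-Sy\|\le k\|x-y\|$ on $C$, where $0<k<1$. For all $x,y\in C$ we then have

$$\|y-Sx\|-k\|y-x\|\le r(y),\qquad \|x-y\|\le\frac{r(x)+r(y)}{1-k}. \tag{5}$$

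A *method* is given $k$, the set $C$ (and $D$, if one is specified) and a point $a\in C$. It produces $x_0,x_1,\ldots\in C$, where $x_n$ is an arbitrary function of $Sx_0,\dots,Sx_{n-1}$. Thus $x_n$ is its answer after $n$ evaluations. A *randomized method* is a method drawn at random, independently of $S$, with each $x_n$ measurable.

**Definition 2.1.** A number $\rho\ge1$ is an *attainable factor* for $(X,k)$ if for every $\varepsilon>0$ there is $N$ with the following property. For every closed convex $C\subset X$ and $a\in C$, some method satisfies

$$r(x_N)\le\rho\,\delta(S)+\varepsilon\,r(a) \tag{6}$$

for all $k$-contractions $S:C\to X$.

A Banach space $Y$ is *finitely representable* in $X$ if its finite-dimensional subspaces embed into $X$ with distortion arbitrarily close to $1$. The space $X$ is *superreflexive* if every such $Y$ is reflexive. Uniformly convex spaces are superreflexive, and ultrapowers of $X$ are finitely representable in $X$ (see [8]). Define

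$$\sigma_X(k)=\inf\Big(\lim_i\|u+h_i\|-k\lim_i\|h_i\|\Big)_+. \tag{7}$$

The infimum is over all $Y$ finitely representable in $X$, all unit vectors $u\in Y$, and all weakly null sequences $(h_i)$ in $Y$ for which both limits exist. This quantity is a relative of the Opial modulus of [9].

Throughout, $1<p<\infty$.

**Lemma 2.2 ([6]; see also [10, 15]).** *Let*

$$\kappa_p=\max_{0<\alpha<1}\big(\alpha^{p-1}+(1-\alpha)^{p-1}\big)^{1/p}\big(\alpha^{1/(p-1)}+(1-\alpha)^{1/(p-1)}\big)^{1-1/p}.$$

*Every real random variable $\xi\in L^p$ satisfies $\|\xi-\mathbb E\xi\|_p\le\kappa_p\|\xi\|_p$, and equality holds for some nonconstant two-valued $\xi$. Moreover $\kappa_2=1$, and $\kappa_p>1$ for $p\ne2$.*

For $0<k\le1$ put

$$\sigma_p(k)=\inf\big\{(\|\xi\|_p-k\|\xi-1\|_p)_+:\ \xi\text{ real and finitely valued},\ \mathbb E\xi=1\big\}. \tag{8}$$

By Carathéodory's theorem four values suffice, so (8) is a finite-dimensional problem.

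**Lemma 2.3.** *Let $0<k\le1$.*

1. *If $k\le1/\kappa_p$, the positive part in (8) is redundant and $\sigma_p(k)\ge1-k\kappa_p$.*
2. *If $p\ne2$, there is a two-valued $\xi^*$ of mean $1$, independent of $k$, with $\|\xi^*\|_p-k\|\xi^*-1\|_p=(1-k\kappa_p)\|\xi^*\|_p$.*
3. *$\sigma_2(k)=\sqrt{1-k^2}$.*

*In particular, $\sigma_p(k)>0$ if and only if $k<1/\kappa_p$.*

*Proof.* Part 1 follows from Lemma 2.2 and $\|\xi\|_p\ge1$. If $p\neq2$, the extremal variable in Lemma 2.2 has nonzero mean because $\kappa_p>1$. Normalizing it gives part 2. For part 3, minimize $\sqrt{1+b^2}-kb$ over $b\ge0$. $\square$

For $0\ne u\in L^p(\mu)$ let $j(u)=|u|^{p-1}\operatorname{sgn}u/\|u\|^{p-1}$ be its norming functional, and let $j(0)=0$. Put $s=\max\{p,2\}$. Put $\beta_p=2^{1-p}$ for $p\ge2$ and $\beta_p=(p-1)/2$ for $p\le2$.

**Lemma 2.4.** *Let $Q\subset L^p(\mu)$ be closed and convex, let $z\in Q$, and let $x=P_Qa$ be the metric projection of a point $a$. Then*

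$$\langle j(x-a),z-x\rangle\ge0,\qquad \|z-a\|^s\ge\|x-a\|^s+\beta_p\|z-x\|^s.$$

*Proof.* The first inequality is the optimality condition for $x$. For the second, use the uniform convexity inequality (see [2])

$$\Big\|\frac{u+w}2\Big\|^s+\frac{\beta_p}2\|u-w\|^s\le\frac{\|u\|^s+\|w\|^s}2$$

with $u=x-a$ and $w=z-a$, noting that $\|(u+w)/2\|\ge\|u\|$. $\square$

The next lemma converts the nonconvex information in (5) into a half-space.

**Lemma 2.5.** *Let $0<k\le1/\kappa_p$. For all $u,h\in L^p(\mu)$,*

$$\|u+h\|-k\|h\|\ge\sigma_p(k)\|u\|-2\big(-\langle j(u),h\rangle\big)_+.$$

*Proof.* The case $u=0$ is clear, so let $\|u\|=1$. Put $m=\langle j(u),h\rangle$ and $\sigma=\sigma_p(k)$.

Suppose first that $m=0$. Give $E=\{u\ne0\}$ the probability measure $|u|^p\mu$, and let $g=h/u$ on $E$. Then $\mathbb Eg=0$. With $b=\|h1_{E^c}\|$,

$$\|u+h\|^p=\mathbb E|1+g|^p+b^p,\qquad\|h\|^p=\mathbb E|g|^p+b^p.$$

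Let $g_t$ be distributed as $g$ with probability $1-t$, and equal $\pm bt^{-1/p}$ with probability $t/2$ each. It has mean zero. Lemma 2.3(1) and the density of simple functions give $\|1+g_t\|_p-k\|g_t\|_p\ge\sigma$. As $t\downarrow0$, the left side tends to $\|u+h\|-k\|h\|$.

If $m<0$, apply the first case to $h'=h-mu$. Replacing $h'$ by $h$ changes each of the two norms by at most $|m|$.

If $m>0$, put $w=(u+h)/(1+m)$ and $h'=w-u$. Then $\langle j(u),h'\rangle=0$ and $h=h'+mw$, so

$$\|u+h\|-k\|h\|\ge\|u+h'\|-k\|h'\|+m(1-k)\|w\|\ge\sigma.\qquad\square$$

**Lemma 2.6 ([4]).** *Let $K$ be a nonempty closed convex subset of a Hilbert space $H$. Let $f:K\times K\to\mathbb R$ vanish on the diagonal and be monotone, upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second. For each $u\in H$ there is a unique $Tu\in K$ such that*

$$f(Tu,w)+\langle w-Tu,Tu-u\rangle\ge0\quad\text{for all }w\in K.$$

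*The mapping $T$ is firmly nonexpansive, and its fixed point set is $EP(f)=\{z\in K:f(z,w)\ge0\ \forall w\in K\}$. Hence $\langle u-Tu,u-z\rangle\ge\|u-Tu\|^2$ for $z\in EP(f)$.*

**Lemma 2.7.** *Let $C\subset X$ be closed and convex, with $\|x\|\ge1$ on $C$, and let $b>0$. Let $y$ be a finitely valued random point of $C$ such that $\|y\|\le L$ and $\mathbb P(\|x-y\|<b)\le\pi$ for every $x\in C$. Put*

$$S_yx=\min\Big\{k,\frac{\|y\|}b\Big\}\,(b-\|x-y\|)_+\,\frac y{\|y\|}.$$

*Then $S_y$ is a $k$-contraction and $\|y-S_yy\|\le(L-kb)_+$. For every randomized method and every $N$, there is a value of $y$ such that, on $S_y$, the method has $r(x_0),\dots,r(x_N)\ge1$ with probability at least $1-(N+1)\pi$.*

*Proof.* The first assertions follow from the formula. Run the method on the zero mapping, independently of $y$. The probability that $\|x_n-y\|<b$ for some $n\le N$ is at most $(N+1)\pi$. The same bound therefore holds for some fixed value of $y$. Outside this event, $S_y$ vanishes at $x_0,\dots,x_N$. The run on $S_y$ then produces the same points, and $r(x_n)=\|x_n\|\ge1$. $\square$

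## 3. Main results

We first determine the attainable factors in general, and then turn to $L^p$.

**Theorem 3.1 (Optimal factor).** *Let $X$ be superreflexive, $0<k<1$ and $\rho\ge1$. Then $\rho$ is attainable for $(X,k)$ if and only if $\rho\,\sigma_X(k)\ge1$.*

*If $\rho\,\sigma_X(k)<1$, there is $\varepsilon>0$ with the following stronger property. For every $N$ and $\pi_0>0$ there are $C$ and $a$ such that every randomized method, on some $k$-contraction, satisfies (6) with probability less than $\pi_0$.*

*Proof.* **Sufficiency.** Let $\rho\,\sigma_X(k)\ge1$ and $\varepsilon>0$. Evaluate $r_0=r(a)$, and return $a$ if $r_0=0$. Otherwise let

$$B=\{y\in C:\|y-a\|\le2r_0/(1-k)\}.$$

By (5), $\delta(S)=\inf_Br$.

Put $y_0=a$. In round $m\ge0$, evaluate $S$ on the finite set $G_m$ of convex combinations of $y_0,\dots,y_m$ with weights in $2^{-m}\mathbb Z$. These sets increase with $m$. Put $r_m=\min_{G_m}r$ and

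$$V_m=\big\{y\in B:\ \rho\,(\|y-Sx\|-k\|y-x\|)_+<r_m-\varepsilon r_0\ \text{ for all }x\in G_m\big\}.$$

If $V_m\ne\emptyset$, choose $y_{m+1}\in V_m$ by a fixed rule and continue. If $V_m=\emptyset$, return a point of $G_m$ with displacement $r_m$. In that case (5) gives $r_m\le\rho\,r(y)+\varepsilon r_0$ for every $y\in B$, which is (6).

The size of $G_m$ is bounded in terms of $m$. It therefore suffices to bound the number of rounds independently of $C$, $a$ and $S$.

Suppose that there is no such bound. For each $\nu$ take a run, with mapping $S^\nu$, that produces $y_0^\nu,\dots,y_\nu^\nu$. Translate and rescale it so that $a=0$ and $r_0=1$. All the points and evaluated values then have norm at most $1+2/(1-k)$.

Let $Y$ be the ultrapower of $X$ along a free ultrafilter on $\mathbb N$. Let $y_m\in Y$ now denote the class of $(y_m^\nu)_\nu$, and form the sets $G_m\subset Y$ as before. For dyadic weights $\lambda_i$, define $S(\sum\lambda_iy_i)$ as the class of $(S^\nu(\sum\lambda_iy_i^\nu))_\nu$. The contraction inequality passes to the limit. Hence $S$ is well defined and extends to a $k$-contraction on $W=\overline{\operatorname{conv}}\{y_m\}$.

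The numbers $r_m=\min_{G_m}r$ are the ultralimits of the corresponding numbers of the runs. They decrease to $r_\infty=\inf_Wr$, because $\bigcup G_m$ is dense in $W$. The definition of $V_m$ gives

$$\rho\,(\|y_{m+1}-Sx\|-k\|y_{m+1}-x\|)_+\le r_m-\varepsilon\qquad(x\in G_m).$$

The left side is Lipschitz in $x$, uniformly in $m$. Therefore

$$\limsup_m\ \rho\,(\|y_m-Sx\|-k\|y_m-x\|)_+\le r_\infty-\varepsilon\qquad(x\in W). \tag{9}$$

Since $Y$ is reflexive, a subsequence $(y_{m_i})$ converges weakly to some $z\in W$. Put $u=z-Sz$ and $h_i=y_{m_i}-z$. Then $\|u\|\ge r_\infty\ge\varepsilon$, and we may assume that $\|h_i\|$ and $\|u+h_i\|$ converge. By (7), homogeneity, and (9) at $x=z$,

$$r_\infty\le\rho\,\sigma_X(k)\|u\|\le\rho\Big(\lim_i\|u+h_i\|-k\lim_i\|h_i\|\Big)_+\le r_\infty-\varepsilon.$$

This is a contradiction.

**Necessity.** Let $\rho\,\sigma_X(k)<1$. Choose $Y$, $u$ and $(h_i)$ as in (7), with $L_0=\lim\|u+h_i\|$ and $b_0=\lim\|h_i\|$ satisfying $\rho(L_0-kb_0)_+<1$. We may take $Y$ separable. Weak lower semicontinuity gives $L_0\ge1$, so $b_0>0$. Fix $\gamma\in(0,1)$ so small that

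$$L=\frac{L_0+\gamma}{(1-\gamma)^2},\qquad b=(1-\gamma)(b_0-\gamma)-\gamma$$

satisfy $b>0$ and $\rho(L-kb)_+<1$.

Let $\varphi$ and $\varphi_i$ be norming functionals of $u$ and $h_i$. Passing to a subsequence, assume that $\varphi_i\to\psi$ weak\*, and that for all $i$,

$$\|u+h_i\|\le L_0+\gamma,\quad\|h_i\|\ge b_0-\gamma,\quad|\varphi(h_i)|<\gamma,\quad|\psi(h_i)|<\gamma.$$

For fixed $l$ we have $\varphi_l(h_i)\to0$ and $\varphi_i(h_l)\to\psi(h_l)$. A further subsequence, chosen inductively, therefore satisfies $|\varphi_i(h_l)|<\gamma$ whenever $i\ne l$.

Let $x=u+\sum_{l=1}^M\lambda_lh_l$, where the $\lambda_l$ are convex weights. Applying $\varphi$ and $\varphi_i$ gives

$$\|x\|\ge1-\gamma,\qquad\|u+h_i-x\|\ge(1-\lambda_i)(b_0-\gamma)-\gamma.$$

Thus $\|u+h_i-x\|\ge b$ unless $\lambda_i>\gamma$, and the latter happens for at most $1/\gamma$ indices.

Choose a linear map $U:\operatorname{span}\{u,h_1,\dots,h_M\}\to X$ with

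$$(1-\gamma)^{-1}\|w\|\le\|Uw\|\le(1-\gamma)^{-2}\|w\|.$$

Let $y=U(u+h_i)$, with $i$ uniform on $\{1,\dots,M\}$, and let $C$ be the convex hull of these points. Lemma 2.7 applies with $\pi=1/(\gamma M)$. For any $a\in C$ and any $S_y$ we have $r(a)\le L+b$.

Choose $\varepsilon>0$ with $\rho(L-kb)_++\varepsilon(L+b)<1$. This choice does not depend on $M$, and it makes the right side of (6) less than $1$. For a suitable $S_y$, (6) thus holds with probability at most $(N+1)/(\gamma M)$. Taking $M$ large completes the proof. $\square$

**Remark 3.2.** In (7) the two limits satisfy $L_0\ge1$ and $b_0\le L_0+1$, so $\sigma_X(k)\ge1-2k$. If $X$ is infinite-dimensional, Dvoretzky's theorem allows $Y=\ell_2$, so $\sigma_X(k)\le\sqrt{1-k^2}$. Hence every infinite-dimensional superreflexive space has an attainable factor for $k<1/2$, but none below $(1-k^2)^{-1/2}$ for any $k$. In particular, no finite factor works there for all nonexpansive mappings.

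The proof above gives no explicit bound on $N$. In $L^p$ there is an explicit method, which also treats (2).

**Theorem 3.3 (Shrinking projection method).** *Let $X=L^p(\mu)$ and $0<k<1/\kappa_p$. Let $C\subset X$ be closed and convex, $a\in C$ and $S:C\to X$. Let $A:X\to H$ be bounded, linear and nonzero, and let $f$ and $T$ be as in Lemma 2.6. Fix $\varepsilon>0$, put $Q_0=C$, and, as long as $Q_n\ne\emptyset$, define*

$$\begin{cases}
x_n=P_{Q_n}a,\qquad w_n=Ax_n-TAx_n,\\[2pt]
g_n=\begin{cases}A^*w_n/(\|A\|\|w_n\|)&\text{if }\|w_n\|>\varepsilon\|A\|,\\ j(x_n-Sx_n)&\text{otherwise},\end{cases}\\[2pt]
Q_{n+1}=\{z\in Q_n:\langle g_n,x_n-z\rangle\ge\varepsilon\}.
\end{cases} \tag{10}$$

*Let $y\in\Gamma$ satisfy $\|Sx-Sy\|\le k\|x-y\|$ for all $x\in C$. Then there is $n\le\beta_p^{-1}(\|y-a\|/\varepsilon)^s$ such that $x_n$ is defined and*

$$\|Ax_n-TAx_n\|\le\varepsilon\|A\|,\qquad r(x_n)\le\frac{r(y)+2\varepsilon}{\sigma_p(k)}.$$

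*Proof.* The sets $Q_n$ are closed and convex. Since $\|g_n\|\le1$, consecutive iterates are at least $\varepsilon$ apart. If $y\in Q_n$, Lemma 2.4 therefore gives

$$n\beta_p\varepsilon^s\le\|x_n-a\|^s\le\|y-a\|^s.$$

So there is a last index $n$ with $y\in Q_n$, and it obeys the stated bound. For this index,

$$\langle g_n,x_n-y\rangle<\varepsilon. \tag{11}$$

If $\|w_n\|>\varepsilon\|A\|$, Lemma 2.6 would give $\langle g_n,x_n-y\rangle\ge\|w_n\|/\|A\|>\varepsilon$, contrary to (11). Hence $\|w_n\|\le\varepsilon\|A\|$ and $g_n=j(x_n-Sx_n)$. Apply Lemma 2.5 with $u=x_n-Sx_n$ and $h=y-x_n$. By (11),

$$r(y)\ge\|y-Sx_n\|-k\|y-x_n\|\ge\sigma_p(k)\,r(x_n)-2\varepsilon.\qquad\square$$

One returns the iterate of least displacement among those with $\|w_n\|\le\varepsilon\|A\|$. The recursion uses neither $k$ nor the optimal value. Taking $K=H$ and $f=0$ removes the constraint, and restarts then make the additive error decay geometrically.

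**Corollary 3.4.** *Let $X=L^p(\mu)$, let $S:C\to X$ be a $k$-contraction with $k<1/\kappa_p$, and let $\sigma=\sigma_p(k)$ and $0<\omega<1$. Given $a_i\in C$ with $r(a_i)>0$, run (10) without constraint, with anchor $a_i$ and $\varepsilon=\omega\sigma r(a_i)/2$. Let $a_{i+1}$ have least displacement among the $x_n$ with $n\le\beta_p^{-1}\big(4/(\omega\sigma(1-k))\big)^s$. If $r(a_i)=0$, let $a_{i+1}=a_i$. Then*

$$r(a_{i+1})\le\frac{\delta(S)}\sigma+\omega\,r(a_i),\qquad r(a_i)\le\frac{\delta(S)}{(1-\omega)\sigma}+\omega^ir(a_0).$$

*Proof.* If $r(y)\le r(a_i)$, then $\|y-a_i\|\le2r(a_i)/(1-k)$ by (5). Apply Theorem 3.3 and take the infimum over these $y$. The second inequality follows by induction. $\square$

We now show that $\sigma_p(k)$ cannot be improved. Equip $\ell_p^d$ with the normalized norm $(\frac1d\sum|x^{(i)}|^p)^{1/p}$, and write $\bar x$ for the mean of the coordinates of $x$.

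**Theorem 3.5 (Exponential lower bound).** *Let $0<k<1$. Suppose that $\tau>\sigma_p(k)$, or that $\tau=0$ and $k>1/\kappa_p$. Let $C=\{x\in\ell_p^d:\bar x=1\}$ and $a=(1,\dots,1)$. There is $c=c(p,k,\tau)>0$ such that the following holds for all large $d$. For every randomized method there are a $k$-contraction $S:C\to\ell_p^d$ and $y\in C$ with $r(a)=1$ and $r(y)\le\tau$, such that*

$$\mathbb P\big(r(x_n)\ge1\text{ for all }n\le e^{cd}\big)\ge1-e^{-cd}.$$

*Proof.* If $\tau\ge1$, take $S=0$. Let $\tau<1$. By (8) or Lemma 2.3(2), there is a finitely valued $\xi$ of mean $1$ for which $L_0=\|\xi\|_p$ and $b_0=\|\xi-1\|_p$ satisfy $L_0-kb_0<\tau$. In particular $b_0>0$. Choose $\gamma>0$ so that $L=L_0+2\gamma$ and $b=b_0-2\gamma$ satisfy $b>0$ and $L-kb<\tau$. Choose $\theta\in(0,1)$ with $\theta b_0^p>(b_0-\gamma)^p$.

Put $Z_t=|t-\xi|^p$. We claim that for some $\lambda>0$,

$$\mathbb Ee^{-\lambda Z_t}\le e^{-\lambda\theta\,\mathbb EZ_t}\qquad(t\in\mathbb R). \tag{12}$$

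For large $|t|$ we have $Z_t\ge\theta\,\mathbb EZ_t$ surely, so any $\lambda$ works. For the remaining $t$, the variables $Z_t$ are bounded by a constant $M$. Then

$$\mathbb Ee^{-\lambda Z_t}\le1-\lambda(1-\lambda M/2)\,\mathbb EZ_t,$$

and $\lambda=2(1-\theta)/M$ gives (12).

Let $z\in\ell_p^d$ have independent coordinates distributed as $\xi$. The function $t\mapsto\mathbb EZ_t$ is convex, so $\sum_i\mathbb E|x^{(i)}-\xi|^p\ge db_0^p$ for $x\in C$. Markov's inequality and (12) give, for every $x\in C$,

$$\mathbb P(\|x-z\|\le b_0-\gamma)\le e^{-3cd},\qquad 3c:=\lambda\big(\theta b_0^p-(b_0-\gamma)^p\big). \tag{13}$$

By (13) and the law of large numbers, the event

$$|\bar z-1|\le\gamma,\qquad\|z\|\le L_0+\gamma,\qquad\|a-z\|>b_0-\gamma$$

has probability at least $1/2$ for large $d$. Condition on it and put $y=z+(1-\bar z)a$. Then $y\in C$, $\|y-z\|\le\gamma$, $\|y\|\le L$ and $\|a-y\|\ge b$.

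Also $\|x\|\ge1$ on $C$. By (13), Lemma 2.7 applies with $\pi=2e^{-3cd}$. For $S=S_y$ we have $r(a)=1$ and $r(y)\le(L-kb)_+\le\tau$. Finally, $(e^{cd}+1)\pi\le e^{-cd}$ for large $d$. $\square$

**Corollary 3.6.** *Let $X=L^p(\mu)$ be infinite-dimensional and $0<k<1$. If $k<1/\kappa_p$, the least attainable factor is $1/\sigma_p(k)$. If $k\ge1/\kappa_p$, no factor is attainable. In an infinite-dimensional Hilbert space the least attainable factor is $(1-k^2)^{-1/2}$.*

*Proof.* If $k<1/\kappa_p$, one stage of Corollary 3.4 attains $1/\sigma_p(k)$. If $\rho\,\sigma_p(k)<1$, choose $\tau>\sigma_p(k)$ and $\varepsilon>0$ with $\rho\tau+\varepsilon<1$. Since $X$ contains every $\ell_p^d$ isometrically, Theorem 3.5 rules out (6) for every $N$. Now use Lemma 2.3. $\square$

This also explains the role of Fan's points. If $k<1/\kappa_p$ and $x=P_CSx$ in $L^p(\mu)$, then (5) and Lemmas 2.4 and 2.5 give $r(x)\le\delta(S)/\sigma_p(k)$. Such a point therefore has the best guarantee that is available independently of the dimension.

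Finally, we consider problems that have a best proximity point. For closed convex $C,D\subset L^p(\mu)$, let $v$ be the unique element of least norm in $\overline{D-C}$. Then $y$ is a best proximity point of $S:C\to D$ if and only if $Sy=y+v$.

**Theorem 3.7 (Exact rate).** *Let $0<k<1$ and $\theta=k\kappa_p$.*

1. *Let $C,D\subset L^p(\mu)$ be closed and convex, and let the $k$-contraction $S:C\to D$ have a best proximity point $y$. Then $x_0=a$, $x_{n+1}=P_C(Sx_n-v)$ satisfies $\|x_n-y\|\le\theta^n\|a-y\|$.*
2. *There are closed convex $C,D\subset L^p[0,1]$ with $d(C,D)=1$, a point $a\in C_0$ and $R>0$ with the following property. For every deterministic method and every $n$, some $k$-contraction $S:C\to D$ has a best proximity point $y$ with $\|a-y\|=R$ and*
$$\|x_n-y\|\ge\min\{1,\theta\}^nR.$$

*Thus the optimal worst-case relative error of deterministic methods in $L^p[0,1]$ is $\min\{1,\theta\}^n$. For $\theta\ge1$ it is attained by returning $a$.*

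*Proof.* 1. Let $w=Sx_n-v$, $u=x_{n+1}-w$ and $h=y-x_{n+1}$. Lemma 2.4 gives $\langle j(u),h\rangle\ge0$. Lemma 2.5, with the constant $1/\kappa_p$ in place of $k$, gives $\|h\|\le\kappa_p\|u+h\|$. (This bound for metric projections is in substance contained in [6].) Hence

$$\|x_{n+1}-y\|\le\kappa_p\|Sx_n-Sy\|\le\theta\|x_n-y\|.$$

2\. The space $L^p[0,1]$ contains an isometric copy of the $\ell_p$-sum of $\mathbb R$ and countably many copies of $L^p[0,1]$. We work in this sum and write its elements as $x=(t;x^0,x^1,\dots)$. Put

$$C=\Big\{x:t=0,\ \int x^l=0\text{ for all }l\Big\},\qquad D=\{x:t=1\},\qquad a=0.$$

Then $v=(1;0,0,\dots)$ and $C_0=C$.

By Lemma 2.2 there are independent, identically distributed, two-valued $\eta_i\in L^p[0,1]$ and a constant $c$ with

$$\int\eta_i=0,\qquad\|\eta_i\|=1,\qquad\|\eta_i-c\|=1/\kappa_p.$$

We claim that

$$\text{if } w\in L^p[0,1] \text{ and }\int w=0,\text{ then }\|w-\eta_i\|\ge1\text{ for all large }i. \tag{14}$$

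This is clear for $w=0$. Let $\eta_i$ take the values $e_1,e_2$ with probabilities $\pi_1,\pi_2$. For fixed $l$, the functions $1_{\{\eta_i=e_l\}}-\pi_l$ are uniformly bounded and orthogonal, so they tend to zero weak\* in $L^\infty$. For $w\ne0$, the strict Jensen inequality now gives

$$\|w-\eta_i\|^p\to\sum_{l=1}^2\pi_l\int|w-e_l|^p>\sum_{l=1}^2\pi_l|e_l|^p=1.$$

This proves (14).

*Case $\theta<1$.* For indices $i_0,i_1,\dots$, define $y\in C$ by $y^l=\theta^l\eta_{i_l}$. Define $Sx\in D$ by

$$(Sx)^0=y^0,\qquad(Sx)^{l+1}=\theta^{l+1}c+\theta\big(\theta^l-\|x^l-y^l\|\big)_+(\eta_{i_{l+1}}-c).$$

Coordinate $l+1$ has norm $O(\theta^l)$ and is a Lipschitz function of $x^l$ with constant $\theta/\kappa_p=k$. So $S$ is a well-defined $k$-contraction. Moreover $Sy=y+v$, and $\|y\|=R:=(1-\theta^p)^{-1/p}$.

We choose the indices while running the method. Suppose that $x_0,\dots,x_m$ and $i_0,\dots,i_{m-1}$ are fixed. By (14), choose $i_m$ so that

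$$\|x_n^m-y^m\|\ge\theta^m\qquad(0\le n\le m). \tag{15}$$

Answer the evaluation at $x_m$ by the formula for $S$ in coordinates $l\le m$, which involves only $i_0,\dots,i_m$, and by $\theta^lc$ in coordinates $l>m$. This determines $x_{m+1}$.

When all the indices have been chosen, (15) gives $\|x_m^l-y^l\|\ge\theta^l$ for every $l\ge m$. Each answer was therefore the true value $Sx_m$. For every $n$,

$$\|x_n-y\|^p\ge\sum_{l\ge n}\theta^{lp}=\theta^{np}R^p.$$

*Case $\theta\ge1$.* Run the method on the constant mapping $(1;c,0,\dots)$ to obtain $x_0,\dots,x_n$. By (14), choose $i$ with $\|x_m^0-\eta_i\|\ge1$ for all $m\le n$. Put

$$Sx=\big(1;\ c+(1-\|x^0-\eta_i\|)_+(\eta_i-c),\ 0,\dots\big),\qquad y=(0;\eta_i,0,\dots).$$

This mapping has Lipschitz constant at most $1/\kappa_p\le k$, and $Sy=y+v$. It agrees with the constant mapping at $x_0,\dots,x_n$, so the method produces the same points on $S$. Thus $\|x_n-y\|\ge1=\|y\|$, and we take $R=1$. $\square$

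## 4. Numerical Examples

The first example shows the Hilbert factor in a run of (10).

**Example 4.1.** Let $X=\mathbb R^2$ be Euclidean, $C=\{(1,t):t\in\mathbb R\}$ and $S(1,t)=\frac{3t}5(\frac45,\frac35)$. Let $H=\mathbb R$, $A(x^{(1)},x^{(2)})=x^{(2)}$, $K=[-1,1]$ and $f=0$. Then $k=3/5$, $\sigma_2(k)=4/5$ and

$$r(1,t)^2=1-\tfrac{24}{25}t+\tfrac{16}{25}t^2.$$

The minimum over $\Gamma$ is $4/5$, at $t=3/4$. The fixed point $(1,0)$ of $P_CS$ has displacement $1$, exactly $1/\sigma_2(k)$ times the minimum.

Take $a=(1,-1)$ and $\varepsilon=0.1$, and write $x_n=(1,t_n)$. While $t_n<0$, scheme (10) reduces to

$$t_{n+1}=t_n+\frac{5\,r(x_n)}{32\,|t_n|}.$$

| $n$ | $t_n$ | $r(x_n)$ |
|---|---|---|
| 0 | −1.000 | 1.612 |
| 1 | −0.748 | 1.441 |
| 2 | −0.447 | 1.248 |
| 3 | −0.011 | 1.005 |

Table 1: Iterates of (10) in Example 4.1.

Next $t_4\approx14.3$, and the constraint cut makes $Q_5$ empty. The method returns $x_3$, whose displacement is about $1.26$ times the minimum.

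The second example shows the step (4) failing above the threshold.

**Example 4.2.** For $p=4$ we have $\kappa_4=(1+2/\sqrt3)^{1/4}$ (see [6]), so $1/\kappa_4\approx0.8254$. In $\ell_4^9$ let

$$C=\{x:\bar x=0\},\qquad\xi=(1,\dots,1,-2),\qquad\eta=P_C\xi=\tfrac13(1,\dots,1,-8).$$

Then $\|\xi\|^4/\|\eta\|^4=9/19$. The mapping $Sx=1.1\,\|x\|\,\xi/\|\eta\|$ is a contraction with constant $1.1\,(9/19)^{1/4}\approx0.913$, and it fixes $0\in C$. However, $P_CS(t\eta)=1.1\,t\eta$ for $t>0$. On this ray, the step (4) multiplies the distance to the fixed point by $1+\alpha_n/10$. By Theorem 3.5, no other method can treat all contractions with this constant in $\ell_4^d$ with a subexponential number of evaluations.
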